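# The Copositive Hierarchy Is Nearly Optimal among All Semidefinite Relaxations of the Random Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the quality of semidefinite lower bounds for the random quadratic assignment problem (QAP) depends on their size. The flows and distances are independent samples from fixed, bounded, nonconstant distributions. The feasible set of a relaxation may depend on the distances in any way, but not on the flows. For $0<\delta<1$, every such relaxation with matrices of order $\exp(n^\delta)$ leaves a gap of at least $n^{2-\delta/2-o(1)}$ with high probability. Parrilo's hierarchy, applied to the copositive formulation of Povh and Rendl, attains this exponent.

The lower bound comes from a general theorem. After a constant amount of noise, every bounded positive semidefinite matrix function on the discrete cube is exponentially close in $L^2$ to a sum of squares, whose degree is almost linear in the logarithm of the accuracy and of the matrix order. This turns a bound on the low moments of a planted distribution into a bound for all semidefinite relaxations of a given size.

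**Key words**: quadratic assignment problem, copositive programming, semidefinite relaxations, sums of squares, random instances.

**AMS Subject Classification**: 90C22, 90C27, 68Q17.

## 1 Introduction

For symmetric $n\times n$ matrices $A$ (flows) and $B$ (distances), the quadratic assignment problem is

$$\text{(QAP)}\qquad OPT_{QAP}=\min\Big\{\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)}:\ \pi\text{ a permutation}\Big\}.$$

Semidefinite programming (SDP) gives some of its strongest lower bounds [6, 23], and these are used in current exact solvers [11]. Povh and Rendl [20] wrote QAP as a linear program over the completely positive cone. They proposed to relax this program with Parrilo's hierarchy of cones [19], and proved that level zero is equivalent to the strongest models of [6, 23]. Their comparison of models by size and strength leads to two questions. How much is gained by going up the hierarchy? Could a different SDP of the same size gain more?

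We answer both questions, up to a factor $n^{o(1)}$, for random instances such as those of Taillard [22]. Throughout the paper a *random instance* has zero diagonals and independent entries above the diagonal. The $a_{ij}$ follow one fixed nonconstant distribution on $[0,1]$ with mean $\alpha$, and the $b_{ij}$ follow another with mean $\beta$. Every permutation has expected cost

$$\mu=\alpha\beta\, n(n-1).$$

With high probability the optimum is $\mu-O(n^{3/2}\sqrt{\log n})$; that it is asymptotic to $\mu$ goes back to Burkard and Fincke [7]. The difficulty is to certify that no permutation is much better than average.

Several limitations of relaxations are known. O'Donnell et al. [18] constructed Lasserre gaps for approximate graph isomorphism. Makarychev et al. [15] proved hardness of approximation for the maximization version of QAP. Lee, Raghavendra and Steurer [14] obtained the first superpolynomial lower bounds for general SDP formulations of explicit problems, by approximating positive semidefinite functions with squares of low degree.

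On random instances, sum-of-squares lower bounds usually rest on pseudo-calibration [1] and a matrix analysis specific to the problem, see for instance [13]. Hopkins et al. [10] reduced sum-of-squares to spectral methods for many planted problems, and conjectured that low-degree polynomials predict its power. Some rigorous consequences of this heuristic appear in [12]. Brown-Cohen and Raghavendra [5] used pseudo-calibration against general *linear* relaxations of random constraint satisfaction problems.

Our contribution consists of the following results.

- In Section 2 we approximate noisy positive semidefinite functions by sums of squares (Theorem 7). For matrices of order $d$ the error is $4d^{1/8}2^{-L/2}$ and the degree is $L^{1+o(1)}$, whatever the number of variables.

- In Section 3 we deduce a version of the low-degree prediction for all SDP relaxations with a fixed feasible set and a random sign objective (Theorem 8). Order $d$ corresponds to degree $(\log d)^{1+o(1)}$, and only a constant factor of the planted value is lost.

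- In Section 4 we apply this to QAP (Theorem 10). For $n\le d\le n^{2n}$, every relaxation of order $d$ that does not depend on $A$ gives, with high probability, a bound of at most
$$\mu-n^2(\log d)^{-1/2}\exp\big(-3\sqrt{\log\log d}\big).$$

- In Section 5 we show that level $r\le n-2$ of the copositive hierarchy gives, with high probability, a bound of at least $\mu-17n^2\sqrt{\log n/(r+2)}$ (Theorem 11). Section 6 compares the two estimates.

### 1.1 Notation

We write $\mathcal S_d^+$ for the cone of positive semidefinite (psd) matrices of order $d$, $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $\|X\|$ for the Frobenius norm. The matrix of all ones is $J$. Logarithms are natural unless a base is shown.

A set has *order at most $d$* if it is an affine image of the intersection of $\mathcal S_d^+$ with an affine subspace. Adding a linear inequality raises the order by at most one, and adding an equation does not raise it.

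Let $\Omega=\{-1,1\}^N$, and let $\xi$ be uniform on $\Omega$. A matrix-valued function $R$ on $\Omega$ has a Fourier expansion $R(\xi)=\sum_S R_S\,\xi^S$, where $\xi^S=\prod_{i\in S}\xi_i$. Its part of degree at most $D$ is $R^{\le D}$, and $\|R\|_p=(\mathbb E\|R(\xi)\|^p)^{1/p}$. The *noise operator* is

$$P_tR=\sum_S e^{-t|S|}R_S\,\xi^S .$$

It averages $R$ after resampling each coordinate independently with probability $1-e^{-t}$. Equivalently, $P_tR(\xi)=\mathbb E_\eta R(\xi\circ\eta)$, where the $\eta_i$ are independent signs of mean $e^{-t}$ and $\circ$ is the entrywise product. We have $P_tP_s=P_{t+s}$.

A *psd function* is a map $F:\Omega\to\mathcal S_d^+$. If $F$ is a psd function, so is $P_tF$.

### 1.2 Technical preliminaries

We use the inequalities of Hoeffding and McDiarmid, and the hypercontractive inequality [17, Ch. 9]

$$\|R\|_4^2\le\sum_S3^{|S|}\|R_S\|^2 .\tag{1}$$

The matrix version of (1) follows from the scalar one, since $\|R\|_4^2=\|\sum_{i,j}R_{ij}^2\|_2\le\sum_{i,j}\|R_{ij}\|_4^2$.

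The next two lemmas are known. The first is a case of the norm inequalities for matrix square roots in [2, Ch. X]. The second combines cone factorization [9] with a rescaling as in [4]. We include the short proofs.

**Lemma 1** *If $X,Y\in\mathcal S_d^+$, then $\operatorname{trace}(X-Y)^4\le\|X^2-Y^2\|^2$.*

**Proof:** Choose an orthonormal basis in which $X-Y=\operatorname{Diag}(z)$. Then $(X^2-Y^2)_{ii}=z_i(X_{ii}+Y_{ii})$, and $X_{ii}+Y_{ii}\ge|z_i|$. Square and sum over $i$. □

**Lemma 2** *Let $\mathcal W\subset[-1,1]^N$ have order at most $d$, let $\mathcal X\subset\mathcal W$ be finite and nonempty, and let $h(\xi)=\sup_{w\in\mathcal W}\langle\xi,w\rangle$. There are $F(\xi),Z(x)\in\mathcal S_d^+$ such that, for all $\xi\in\Omega$ and $x\in\mathcal X$,*

$$h(\xi)-\langle\xi,x\rangle=\langle F(\xi),Z(x)\rangle,\qquad \operatorname{trace}F(\xi)\le2N,\qquad\operatorname{trace}Z(x)\le d .$$

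**Proof:** Restrict the SDP that describes $\mathcal W$ to the smallest face of $\mathcal S_d^+$ containing its feasible set. It is then strictly feasible, so its dual attains the finite value $h(\xi)$. Let $F(\xi)$ be an optimal dual slack matrix, and let $Z(x)$ be a feasible matrix with image $x$. This gives the identity.

Compress all matrices to the sum of the ranges of the $Z(x)$. Let $\bar Z$ maximize the determinant over the convex hull of the $Z(x)$. It is positive definite, and first-order optimality gives $\operatorname{trace}(\bar Z^{-1}Z(x))\le d$. The identity gives $\langle F(\xi),\bar Z\rangle\le2N$. Replace $Z(x)$ by $\bar Z^{-1/2}Z(x)\bar Z^{-1/2}$ and $F(\xi)$ by $\bar Z^{1/2}F(\xi)\bar Z^{1/2}$, and pad with zeros to order $d$. □

## 2 Positive semidefinite functions as sums of squares

In this section we repeatedly remove from a psd function a square with fast Fourier decay, in such a way that the remainder is again psd. Plain repetition would give a degree quadratic in the logarithm of the accuracy. A second operation restores the rate of Fourier decay, and alternating the two makes the degree almost linear.

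For a psd function $F$ put

$$m(F)=\mathbb E\operatorname{trace}F(\xi),\qquad V(F)=\big(m(F)\,\|F\|_2\big)^{1/2}.$$

Noise preserves $m(F)$ and does not increase $\|F\|_2$. Both quantities are monotone in the pointwise semidefinite order.

We call $G$ *$(\kappa,c)$-smooth* if $G=RR^T$ for a matrix function $R$, with any finite number of columns, such that

$$\sum_Se^{2\kappa|S|}\|R_S\|^2\le c .$$

Placing factors side by side shows that the sum of a $(\kappa,c)$-smooth and a $(\kappa,c')$-smooth function is $(\kappa,c+c')$-smooth. The substitution $\xi\mapsto\xi\circ\eta$ changes only the signs of the $R_S$. Hence $P_tG$ is $(\kappa,c)$-smooth whenever $G$ is.

Let $\mathcal D(t,\kappa,c,\theta)$ denote the following statement. *Every psd function $F$ has a decomposition*

$$P_tF=G+\sum_iF_i ,$$

*where $G$ is $(\kappa,c\,m(F))$-smooth, the $F_i$ are finitely many psd functions, and $\sum_iV(F_i)\le\theta V(F)$.*

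All terms of such a decomposition are psd, so $m(G)+\sum_im(F_i)=m(F)$.

**Lemma 3** *For every $t>0$ the statement $\mathcal D(t,t,1,2^{-1/4})$ holds.*

**Proof:** Let $R=F^{1/2}$ pointwise, and put $G=(P_tR)^2$ and $F_1=P_tF-G$. The function $G$ is $(t,m(F))$-smooth, because $\sum_S\|R_S\|^2=m(F)$.

Fix $\xi$, and let $X,Y$ be independent copies of $R(\xi\circ\eta)$. Then

$$F_1(\xi)=\mathbb EX^2-(\mathbb EX)^2=\tfrac12\mathbb E(X-Y)^2\succeq0 .$$

By Jensen's inequality and Lemma 1,

$$\|F_1(\xi)\|^2\le\tfrac14\mathbb E\operatorname{trace}(X-Y)^4\le\tfrac14\mathbb E\|X^2-Y^2\|^2\le\tfrac12\mathbb E\|X^2\|^2 .$$

Averaging over $\xi$ gives $\|F_1\|_2^2\le\frac12\|F\|_2^2$. Since $m(F_1)\le m(F)$, we get $V(F_1)\le2^{-1/4}V(F)$. □

**Lemma 4** *For every integer $j\ge1$, $\mathcal D(t,\kappa,c,\theta)$ implies $\mathcal D(jt,\kappa,jc,\theta^j)$.*

**Proof:** We use induction on $j$. Apply $P_t$ to a decomposition $P_{jt}F=G+\sum_iF_i$, and decompose each $P_tF_i$ by the assumption. The function $P_tG$ is $(\kappa,jc\,m(F))$-smooth. The new smooth terms add at most $c\sum_im(F_i)\le c\,m(F)$ to this constant. The sum of $V$ over the remainders is multiplied by at most $\theta$. □

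In Lemma 4 the noise $jt$ grows while the decay rate $\kappa$ stays fixed. The next lemma makes the two comparable again.

**Lemma 5** *If $0<\kappa\le t$ and $\ell>0$, then $\mathcal D(t,\kappa,c,\theta)$ implies*

$$\mathcal D\big(2t,\ t/4,\ 2^\ell,\ \theta+(c\,e^{-\ell\kappa/t})^{1/2}\big).$$

**Proof:** Let $P_tF=G+\sum_iF_i$, with $G=RR^T$ as in the definition. We apply $P_t$ once more. Since $V(P_tF_i)\le V(F_i)$, only $P_tG$ needs attention.

Let $T$ be the random set of resampled coordinates. For $U\subset T$ put

$$R^{T,U}(\xi)=\sum_{S:\ S\cap T=U}R_S\,\xi^{S\setminus T}.$$

Averaging over the new values of the coordinates in $T$, orthogonality gives

$$P_tG=\mathbb E_T\sum_{U\subset T}R^{T,U}(R^{T,U})^T=G'+G'' .$$

Here $G'$ collects the terms with $|U|\le\ell$, and $G''$ collects the others. Both are psd.

The function $G'$ is $(t/4,c')$-smooth with

$$\begin{aligned}c'&=\sum_S\|R_S\|^2\,\mathbb E_T\big[e^{t|S\setminus T|/2}\,\mathbf 1_{|S\cap T|\le\ell}\big]\\
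&\le2^\ell\sum_S\|R_S\|^2\,\mathbb E_T\big[e^{t|S\setminus T|/2}\,2^{-|S\cap T|}\big]
=2^\ell\sum_S\|R_S\|^2\Big(e^{-t/2}+\frac{1-e^{-t}}2\Big)^{|S|}.\end{aligned}$$

The last bracket is at most $1$, because $2e^{-t/2}\le1+e^{-t}$. Thus $c'\le2^\ell m(G)\le2^\ell m(F)$.

To bound $G''$, let $\lambda=\kappa/t\le1$. Then $(1-e^{-t})(e^\lambda-1)\le2t\lambda=2\kappa$, so $\mathbb E_Te^{\lambda|S\cap T|}\le e^{2\kappa|S|}$. Markov's inequality gives

$$m(G'')=\sum_S\|R_S\|^2\,\mathbb P(|S\cap T|>\ell)\le e^{-\lambda\ell}\sum_Se^{2\kappa|S|}\|R_S\|^2\le c\,e^{-\lambda\ell}m(F).$$

From $0\preceq G''\preceq P_{2t}F$ we have $\|G''\|_2\le\|F\|_2$. Hence $V(G'')\le(ce^{-\lambda\ell})^{1/2}V(F)$, and we add $G''$ to the remainders. □

**Lemma 6** *Let $L\ge2$ and $\Psi=2^{7\sqrt{\log_2L}+10}L$. Then $\mathcal D(t,t/8,2^\Psi,2^{-L})$ holds for every $t>0$.*

**Proof:** Call a pair $(\Phi,\Psi)$ *admissible* if $\mathcal D(t,t/8,2^\Psi,2^{-\Phi})$ holds for all $t>0$. By Lemma 3, and Lemma 4 with $j=4$, the pair $(1,2)$ is admissible.

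Suppose that $(\Phi,\Psi)$ is admissible with $\Phi\ge1$. Let $q\ge2$ be an integer and $j=q+1$. Lemma 4, starting from noise $t/(2j)$, gives

$$\mathcal D\big(t/2,\ t/(16j),\ j2^\Psi,\ 2^{-j\Phi}\big).$$

Apply Lemma 5 with $\ell=16q(\Psi+6q\Phi)\ge8j(\Psi+3j\Phi)$. We have

$$j2^\Psi e^{-\ell/(8j)}\le j2^{-3j\Phi}\le2^{-2j\Phi},$$

so the new value of $\theta$ is at most $2\cdot2^{-j\Phi}\le2^{-q\Phi}$. Therefore the pair

$$\big(q\Phi,\ 16q(\Psi+6q\Phi)\big)$$

is admissible.

Repeating this step from $(1,2)$ gives admissible pairs $(q^k,\psi_kq^k)$, where $\psi_0=2$ and $\psi_{k+1}=16(\psi_k+6q)$. Since $\psi_{k+1}+7q\le16(\psi_k+7q)$, we have $\psi_k\le8q\,16^k$.

Finally take $k=\lceil\sqrt{\log_2L}\,\rceil$ and $q=2^k$. Then $L\le q^k\le4^kL$, and $\psi_kq^k\le2^{7k+3}L\le2^{7\sqrt{\log_2L}+10}L$. □

From now on let

$$D(L)=\big\lceil2^{7\sqrt{\log_2L}+11}L\big\rceil=L^{1+o(1)} .$$

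**Theorem 7** *Let $F:\Omega\to\mathcal S_d^+$ satisfy $\operatorname{trace}F(\xi)\le1$ for all $\xi$, and let $L\ge2$. There is a matrix polynomial $Q$ of degree at most $D(L)$ with*

$$\|P_8F-QQ^T\|_2\le4d^{1/8}\,2^{-L/2}.$$

**Proof:** Lemma 6 with $t=8$ gives $P_8F=RR^T+F'$, where $F'=\sum_iF_i$ and

$$\sum_Se^{2|S|}\|R_S\|^2\le2^\Psi,\qquad\sum_iV(F_i)\le2^{-L}.$$

Both $RR^T$ and $F'$ are psd and have trace at most $1$ at every point.

By the Cauchy–Schwarz inequality, $m(F_i)\le\sqrt d\,\|F_i\|_2$, so $m(F_i)\le d^{1/4}V(F_i)$. Hence

$$\|F'\|_2^2\le m(F')\le d^{1/4}2^{-L}.$$

Let $D=D(L)\ge\Psi+L$, $Q=R^{\le D}$ and $R'=R-Q$. From (1) and $3/e^2<1/2$ we get $\|R'\|_4^2\le2^{\Psi-D}\le2^{-L}$. Since $\|R(\xi)\|\le1$ for all $\xi$,

$$\|RR^T-QQ^T\|_2=\|RR'^T+R'R^T-R'R'^T\|_2\le2\|R'\|_2+\|R'\|_4^2\le3\cdot2^{-L/2}.$$

Adding the two errors proves the claim. □

**Remark 1** *The degree has to be at least linear in $L$. For the scalar function $F=\prod_{i\le k}(1+\xi_i)/2$, the function $P_8F$ has a Fourier coefficient $(2e^8)^{-k}$ of degree $k$.*

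## 3 A limit for all semidefinite relaxations

We now consider any SDP relaxation of a finite set $\mathcal X$. Suppose that a point $x\in\mathcal X$ can be planted in a sign vector $\zeta$ while the low moments of $\zeta$ stay close to those of the uniform distribution. We show that the relaxation then has a large value on uniform objectives too. Averaging optimal dual solutions over noise is an idea from [10]. Theorem 7 allows us to carry their positivity over to the planted distribution.

**Theorem 8** *Let $\mathcal W\subset\mathbb R^N$ have order at most $d$, and let $\mathcal X\subset\mathcal W\cap[-1,1]^N$ be finite. Let $(x,\zeta)$ be a random pair in $\mathcal X\times\Omega$ with any joint distribution. Put*

$$L=4+5\log_2(d+2N),\qquad D=D(L),\qquad\Delta^2=\sum_{1\le|S|\le4D}\big(\mathbb E\,\zeta^S\big)^2,$$

*and $h(\xi)=\sup\{\langle\xi,w\rangle:w\in\mathcal W\cap[-1,1]^N\}$. Then, for uniform $\xi\in\Omega$,*

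$$\mathbb E\,h(\xi)\ \ge\ e^{-9}\,\mathbb E\langle x,\zeta\rangle-(1+\Delta)(1+\sqrt N).$$

**Proof:** The set $\mathcal W\cap[-1,1]^N$ has order at most $d'=d+2N$. By Lemma 2,

$$h(\xi)-\langle\xi,x\rangle=2N\langle F(\xi),Z(x)\rangle ,$$

where $F$ and $Z$ are psd, $\operatorname{trace}F\le1$ and $\operatorname{trace}Z\le d'$. Let $Q$ be the polynomial given by Theorem 7, and let $\varepsilon=4d'^{1/8}2^{-L/2}$. By the choice of $L$ we have $2Nd'\varepsilon\le1$.

Write

$$(P_9F)^{\le2D}=P_1(QQ^T)+E,\qquad E=P_1\big[(P_8F-QQ^T)^{\le2D}\big].$$

The first term is psd at every point of $\Omega$. From (1) and $3<e^2$ we get $\|E\|_4\le\|P_8F-QQ^T\|_2\le\varepsilon$.

For fixed $x$, apply $P_9$ to the factorization and take the part of degree at most $2D$. With $g=(P_9h)^{\le2D}$ we obtain, for all $\xi\in\Omega$ and $x\in\mathcal X$,

$$g(\xi)-e^{-9}\langle\xi,x\rangle=2N\big\langle P_1(QQ^T)(\xi)+E(\xi),\,Z(x)\big\rangle\ \ge\ -2Nd'\,\|E(\xi)\|.\tag{2}$$

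We evaluate (2) at the random pair $(x,\zeta)$ and take expectations. For a scalar polynomial $f$ of degree at most $4D$, the Cauchy–Schwarz inequality on Fourier coefficients gives

$$\mathbb Ef(\zeta)\le\mathbb Ef(\xi)+\Delta\sqrt{\operatorname{Var}f(\xi)}\le(1+\Delta)\|f\|_2 .\tag{3}$$

For $f(\xi)=\|E(\xi)\|^2$ this yields $\mathbb E\|E(\zeta)\|^2\le(1+\Delta)\varepsilon^2$. Therefore

$$\mathbb E\,g(\zeta)\ge e^{-9}\,\mathbb E\langle x,\zeta\rangle-(1+\Delta).$$

On the other hand, changing one sign of $\xi$ changes $h$ by at most $2$. The Poincaré inequality on the cube gives $\operatorname{Var}g(\xi)\le\operatorname{Var}h(\xi)\le N$. Also $\mathbb E\,g(\xi)=\mathbb E\,h(\xi)$. Hence (3) gives $\mathbb E\,g(\zeta)\le\mathbb E\,h(\xi)+\Delta\sqrt N$, and the theorem follows. □

**Remark 2** *Theorem 8 is not specific to QAP. Fix $p\ge3$, and consider maximizing $\sum_{|S|=p}\xi_Sy^S$ over $y\in\{-1,1\}^n$, so that $N=\binom np$. Take $y$ uniform and, given $y$, independent signs $\zeta_S$ of mean $sy^S$.*

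*Then $\Delta^2=\sum_{1\le j\le4D}s^{2j}c_j$, where $c_j$ counts the families of $j$ sets that cover every index an even number of times. Hypercontractivity gives*

$$c_j\le\mathbb E\Big(\sum_{|S|=p}y^S\Big)^j\big/j!\le\big(e\sqrt N\,j^{p/2-1}\big)^j .$$

*So $\Delta\le1$ for $s^{-2}=2e\sqrt N(4D)^{p/2-1}$. For $n\le d\le2^n$, every relaxation of order $d$ that does not depend on $\xi$ thus has expected value at least $n^{3p/4}(\log d)^{1/2-p/4-o(1)}$. These are the exponents of the sum-of-squares certificates for random tensors in [21].*

## 4 Semidefinite relaxations of the random QAP

Let $N=\binom n2$, and index coordinates by the pairs $e=\{i,j\}$. A *relaxation for $B$* is a set $\mathcal W\subset\mathbb R^N$ that contains the vector $(b_{\pi(e)})_e$ for every permutation $\pi$. It gives the lower bound

$$LB_{\mathcal W}(A)=\inf_{w\in\mathcal W}\,2\sum_ea_ew_e\ \le\ OPT_{QAP}.$$

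Every relaxation in the lifted matrix variable of [20] has this form, because its objective is linear in $A$. We assume no symmetry, and $\mathcal W$ need not be efficiently constructible from $B$.

Put $\hat a_e=a_e-\alpha$ and $\hat b_e=b_e-\beta$, and let $\sigma^2>0$ be the variance of $b_e$. To apply Theorem 8 we need the moments of a randomly permuted copy of $B$. For uniform $\pi$ define

$$M_j=\sum_{|S|=j}\Big(\mathbb E_\pi\prod_{e\in S}\hat b_{\pi(e)}\Big)^2 .$$

The following count of unlabelled graphs is familiar from the study of correlated random graphs [8, 16].

**Lemma 9** *With probability at least $1-n^{-1/2}$ over $B$ we have $\sum_{j\ge1}(4ej)^{-j}M_j\le\sqrt n$.*

**Proof:** View $S$ as a graph on $n$ vertices, and let $c(S)$ be the number of its distinct relabellings. Let $\pi,\pi'$ be independent. The $\hat b_e$ are independent and centred, so

$$\mathbb E_B\Big(\mathbb E_\pi\prod_{e\in S}\hat b_{\pi(e)}\Big)^2=\sigma^{2j}\,\mathbb P\big(\pi(S)=\pi'(S)\big)\le\frac1{c(S)} .$$

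Each isomorphism class therefore contributes at most $1$ to $\mathbb EM_j$. A graph with $j$ edges has at most $2j$ vertices that are not isolated, so there are at most $\binom{2j^2}j\le(2ej)^j$ classes. The sum in the lemma has expectation at most $\sum_{j\ge1}2^{-j}=1$, and Markov's inequality applies. □

**Theorem 10** *With probability $1-o(1)$, the distance matrix $B$ of a random instance has the following property. For every $d$ with $n\le d\le n^{2n}$, and every relaxation $\mathcal W$ for $B$ of order at most $d$,*

$$LB_{\mathcal W}(A)\ \le\ \mu-\frac{n^2}{\sqrt{\log d}}\,\exp\big(-3\sqrt{\log\log d}\big)$$

*with probability at least $1-2e^{-\sqrt n}$ over $A$.*

**Proof:** Fix $B$ that satisfies the inequality of Lemma 9, together with

$$\sum_e\hat b_e^2\ge\sigma^2N/2,\qquad\Big|\sum_e\hat b_e\Big|\le n^{5/4}.$$

By Lemma 9 and Hoeffding's inequality, these conditions hold with probability $1-o(1)$. Below, $c$ denotes positive constants that depend only on the two distributions.

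Subtract $\beta$ from every coordinate of $\mathcal W$, and intersect the result with the hyperplane $\sum_ew_e=\sum_e\hat b_e$. The new set $\hat{\mathcal W}$ has order at most $d$, and it contains all the vectors $x^\pi=(\hat b_{\pi(e)})_e\in[-1,1]^N$. For $y\in\mathbb R^N$ let

$$h(y)=\sup\{\langle y,w\rangle:w\in\hat{\mathcal W}\cap[-1,1]^N\}.$$

Expanding the objective gives

$$LB_{\mathcal W}(A)\le\mu+2\beta\sum_e\hat a_e+2\alpha\sum_e\hat b_e-2h(-\hat a).\tag{4}$$

Take $L$ and $D$ from Theorem 8, and put $s=(16eD)^{-1/2}$. Let $\pi$ be uniform and $x=x^\pi$. Given $\pi$, let the $\zeta_e$ be independent signs of mean $sx_e$. Then

$$\mathbb E\langle x,\zeta\rangle=s\sum_e\hat b_e^2\ge c\,sn^2,\qquad
\Delta^2=\sum_{1\le j\le4D}s^{2j}M_j\le\sum_{j\ge1}(4ej)^{-j}M_j\le\sqrt n .$$

Theorem 8 yields $\mathbb E\,h(\xi)\ge c\,sn^2-O(n^{5/4})$.

Next we pass from signs to flows. Write $a_e$ as a nondecreasing function of a uniform variable $U_e\in[0,1]$. Set $\xi_e=1$ if $U_e<1/2$ and $\xi_e=-1$ otherwise. Then $\xi$ is uniform on $\Omega$ and $\mathbb E[-\hat a\mid\xi]=\gamma\xi$, where $\gamma>0$ because the distribution is not constant. The function $h$ is convex and positively homogeneous, so $\mathbb E\,h(-\hat a)\ge\gamma\,\mathbb E\,h(\xi)$.

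Changing one $a_e$ changes $h(-\hat a)$ by at most $1$. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-2e^{-\sqrt n}$ we have

$$h(-\hat a)\ge\mathbb E\,h(-\hat a)-n^{5/4}\quad\text{and}\quad\sum_e\hat a_e\le n^{5/4}.$$

In this case (4) gives

$$LB_{\mathcal W}(A)\le\mu-c\,sn^2+O(n^{5/4}).$$

Since $d\ge n$, we have $L=O(\log d)$. As $3.5\sqrt{\log2}<2.92$, the definition of $D(L)$ gives

$$s\ge c\,(\log d)^{-1/2}\exp\big(-2.92\sqrt{\log\log d}\big).$$

For $d\le n^{2n}$ this implies $sn^2\ge n^{3/2-o(1)}$, which dominates the error $O(n^{5/4})$. For large $n$ the constants are absorbed when $2.92$ is replaced by $3$, uniformly in $d$. □

## 5 The copositive hierarchy for the random QAP

We index matrices of order $n^2$ by the assignments $u=(i,k)$ of a facility $i$ to a location $k$. The block $Y^{kl}$ belongs to the locations $k$ and $l$. Parrilo's cones are

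$$\mathcal K_r=\Big\{M=M^T:\ \Big(\sum_{u,v}M_{uv}z_u^2z_v^2\Big)\Big(\sum_uz_u^2\Big)^r\text{ is a sum of squares}\Big\}.$$

Level $r$ of the hierarchy proposed in [20] is

$$(QAP_r)\qquad\begin{array}{ll}\min&\langle B\otimes A,Y\rangle\\ \text{s. t.}&Y\in\mathcal K_r^*,\quad\sum_kY^{kk}=I,\\ &\langle I,Y^{kl}\rangle=\delta_{kl}\ \ \forall k,l,\\ &\langle J,Y\rangle=n^2 .\end{array}$$

We denote its value by $OPT_r$. Every permutation gives a feasible point, so $OPT_r\le OPT_{QAP}$.

The cone $\mathcal K_r^*$ is a linear image of the cone of psd moment matrices indexed by the monomials of degree $r+2$ in $z$. (This image is closed, because no nonzero psd moment matrix is mapped to zero.) Hence $QAP_r$ is a relaxation for $B$ of order at most $n^{2r+4}$.

The cone $\mathcal K_r^*$ is contained in the doubly nonnegative cone $\mathcal K_0^*$. By [20, Section 3 and Lemma 7], every feasible $Y$ therefore has the following properties:

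(i) $Y_{uv}=0$ if $u\ne v$ share a facility or a location, and $\operatorname{trace}Y=n$;

(ii) $\sum_{k,l}Y_{(i,k),(j,l)}=1$ for $i\ne j$, and $\sum_{i,j}Y_{(i,k),(j,l)}=1$ for $k\ne l$.

**Theorem 11** *With probability $1-o(1)$ a random instance satisfies, simultaneously for all $0\le r\le n-2$,*

$$OPT_r\ \ge\ \mu-17\,n^2\sqrt{\frac{\log n}{r+2}}\ .$$

**Proof:** For $u=(i,k)$ and $v=(j,l)$ put $C_{uv}=\hat a_{ij}\hat b_{kl}$ if $i\ne j$ and $k\ne l$, and put $C_{uv}=0$ otherwise. By (i) and (ii), every feasible $Y$ satisfies

$$\langle B\otimes A,Y\rangle=\mu+2\beta\sum_e\hat a_e+2\alpha\sum_e\hat b_e+\langle C,Y\rangle .\tag{5}$$

The two middle terms are $O(n^{5/4})$ with probability $1-o(1)$.

Let $q=r+2$. We use the polyhedral subcone of $\mathcal K_r$ from [3]. In the polynomial that defines $\mathcal K_r$, the coefficient of $z_{u_1}^2\cdots z_{u_q}^2$ is a positive multiple of $\sum_{f\ne g}M_{u_fu_g}$. If all these sums are nonnegative, then $M\in\mathcal K_r$. By Farkas' lemma and $\langle J,Y\rangle=n^2$, there is thus a random tuple $(u_1,\dots,u_q)$ such that

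$$Y=\frac{n^2}{q(q-1)}\ \mathbb E\sum_{f\ne g}e_{u_f}e_{u_g}^T ,\tag{6}$$

where the $e_u$ are the unit vectors.

Call a tuple *compatible* if no two of its distinct members share a facility or a location. Let $\nu$ be the sum of the squares of the multiplicities of its members. By (i), the tuple in (6) is compatible with probability one, and

$$\mathbb E\,\nu=q+\frac{q(q-1)}{n^2}\operatorname{trace}Y\le2q .$$

Now fix a compatible tuple with multiplicities $m_u$, and let the instance be random. The sum

$$\sum_{f\ne g}C_{u_fu_g}=\sum_{\{u,v\},\,u\ne v}2m_um_vC_{uv}$$

has independent centred terms, bounded in absolute value by $2m_um_v$. The squares of these bounds add up to at most $2\nu^2$. Hoeffding's inequality gives

$$\mathbb P\Big(\sum_{f\ne g}C_{u_fu_g}<-4\nu\sqrt{q\log n}\Big)\le n^{-4q}.$$

There are at most $n^{2q}$ tuples of length $q$. With probability $1-o(1)$, none of these events occurs for any $q\ge2$. Then (6) gives, for every feasible $Y$,

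$$\langle C,Y\rangle\ge-\frac{n^2}{q(q-1)}\cdot8q\sqrt{q\log n}\ge-16\,n^2\sqrt{\frac{\log n}q}\ .$$

Since $q\le n$, the middle terms of (5) are absorbed by replacing $16$ with $17$. □

## 6 Comparing the relaxations

Theorem 11 with $r=n-2$ bounds the optimum from below. Hoeffding's inequality for the cost of the identity permutation bounds it from above. With probability $1-o(1)$,

$$\mu-17n^{3/2}\sqrt{\log n}\ \le\ OPT_{QAP}\ \le\ \mu+n^{5/4}.\tag{7}$$

We can now answer the two questions from the introduction.

**Corollary 12** *Fix $0<\delta<1$. Each of the following statements holds for a random instance with probability $1-o(1)$.*

*(i) If $r=n^{\delta+o(1)}$, then $OPT_{QAP}-OPT_r=n^{2-\delta/2+o(1)}$.*

*(ii) If $\mathcal W$ is a relaxation of order at most $\exp(n^\delta)$, chosen as an arbitrary function of $B$, then $OPT_{QAP}-LB_{\mathcal W}(A)\ge n^{2-\delta/2-o(1)}$.*

*Moreover, the exponent in (ii) is attained by a level of the hierarchy whose order is at most $\exp(n^\delta)$.*

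**Proof:** Because $2-\delta/2>3/2$, inequality (7) allows us to replace $\mu$ by $OPT_{QAP}$ in Theorems 10 and 11. Part (ii) is Theorem 10 with $d=\lfloor\exp(n^\delta)\rfloor$. In part (i), the upper estimate is Theorem 11, and the lower estimate is Theorem 10 with $d=n^{2r+4}$. For the last statement take $r=\lfloor n^\delta/(2\log n)\rfloor-2$. □

## 7 Summary and practical implications

Table 1 collects the consequences for random instances. The first row follows from Theorem 10 and (7), and the second is Corollary 12.

| order of the SDP | gap of every relaxation | matched by |
|---|---|---|
| polynomial in $n$ | at least $n^2/(\log n)^{1/2+o(1)}$ | |
| $\exp(n^\delta)$, $0<\delta<1$ | at least $n^{2-\delta/2-o(1)}$ | $QAP_r$ with $r=n^{\delta-o(1)}$ |

Table 1: Gaps, with high probability, of relaxations whose feasible set does not depend on $A$.

The optimum is of order $n^2$. Hence, for $0<\gamma<1/2$, the order needed to reach a relative gap $\varepsilon=n^{-\gamma}$ is $\exp(\varepsilon^{-2+o(1)})$. A different lifting, a parametrization adapted to the distances, or any family of valid inequalities chosen without looking at the flows cannot improve this exponent. Closing the gap requires order at least $\exp(n^{1-o(1)})$.

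The proof of Theorem 11 uses only the polyhedral subcone of $\mathcal K_r$ and the linear equations (i) and (ii) of Section 5. On these instances, linear programming therefore already achieves the best exponent available to semidefinite programming.

The results concern dense random instances, and they do not cover feasible sets built by inspecting $A$. At equal order, the estimates of Theorems 10 and 11 still differ by a factor $O(\log n\cdot\exp(3\sqrt{\log\log d}))$. In particular, we leave open whether every relaxation of polynomial order has a relative gap bounded away from zero.
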